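# Dynamic Sampling for Nonsymmetric Determinantal Point Processes with Logarithmic Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to keep a sample from a determinantal point process (DPP), or a nonsymmetric DPP (NDPP), up to date while its kernel changes. Resampling may replace the whole set, even after a single item is deleted. Couplings that change few items are known to exist, but for NDPPs no efficient way to run one was known.

We give an expected polynomial-time algorithm that turns an exact sample for a marginal kernel $K$ into an exact sample for any other marginal kernel $K'$. It changes $O(\|K-K'\|_*\log(2+k))$ items in expectation, where $\|\cdot\|_*$ is the nuclear norm and $k$ bounds the expected sample sizes. The probability of changing $t$ or more items is $O(\|K-K'\|_*\log(2+t)/t)$, independently of all dimensions.

For rank-$d$ kernels on $n$ items, we obtain a data structure with $O(nd)$ space. It supports insertions, deletions and model updates in expected time $\mathrm{poly}(d,\log n)$. For every insertion or deletion, its expected number of changes is within a factor $O(\log(2+d))$ of the minimum possible. We assume nothing about the condition number or the size of the skew-symmetric part.

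## 1 INTRODUCTION

DPPs are a standard model for diverse subsets of a collection (Kulesza and Taskar, 2012). NDPPs extend the model so that items can attract as well as repel (Gartrell et al., 2019). In applications such as recommendation, the collection and the learned model both change over time.

This motivated Song, Yin, Zhang and Zhang (2024) to build a compact sampling tree for low-rank kernels. Their data structure answers each query with a fresh sample, and its NDPP query time has a factor exponential in the rank. Faster resampling addresses only part of the dynamic problem. If the sample is a displayed summary or a stored coreset, each replaced item has a cost. We therefore ask whether a small change to the kernel can be absorbed, efficiently and exactly, by a small change to the sample.

**Definition 1.1 (NDPP).** A real matrix $L$ is *nPSD* if $L+L^\top\succeq0$. Its NDPP assigns probability $\det(L_S)/\det(I+L)$ to $S\subseteq[n]$. Its *marginal kernel* is $K=L(I+L)^{-1}$.

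**Definition 1.2 (Admissible kernel).** A real matrix $K$ is *admissible* if $\|2K-I\|\le1$. We write $\mathrm{DPP}(K)$ for the distribution with $\Pr[Y\subseteq S]=\det K_Y$ for all $Y$.

Admissible kernels cover all real symmetric DPPs, including projection DPPs, and all NDPPs (Fact 3.1). The expected sample size is $\operatorname{tr}K$.

**Definition 1.3 (Dynamic sampling problem).** Let $L=ZXZ^\top$, where $Z\in\mathbb R^{n\times d}$, $d\le n$, and $X$ is nPSD. Zero rows of $Z$ are empty slots. The task is to maintain a set $S$ under the following operations:

- INIT$(Z,X)$ builds the data structure and draws $S$.
- INSERT$(e,z)$ places the row $z$ in the empty slot $e$.
- DELETE$(e)$ sets row $e$ to zero.
- UPDATE$(X')$ replaces $X$ by an arbitrary nPSD matrix $X'$.

For every sequence of operations fixed in advance, $S$ must follow the current NDPP exactly after each operation. The *recourse* of an operation that changes $S$ to $S'$ is $|S\triangle S'|$.

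### 1.1 Our Results

**Theorem 1.4 (Updating a sample, informal version of Theorem 5.1).** *Let $K,K'$ be admissible with traces at most $k$. Given $S\sim\mathrm{DPP}(K)$, an algorithm with expected polynomial running time outputs $S'\sim\mathrm{DPP}(K')$ such that, for all $t\ge1$,*
$$\mathbb E|S\triangle S'|=O\big(\|K-K'\|_*\log(2+k)\big),\qquad \Pr[|S\triangle S'|\ge t]=O\Big(\|K-K'\|_*\frac{\log(2+t)}{t}\Big).$$

For NDPPs, $K-K'=(I+L')^{-1}(L-L')(I+L)^{-1}$ and $\|K-K'\|\le1$. Hence $\|K-K'\|_*\le\min\{\operatorname{rank}(L-L'),\|L-L'\|_*\}$. In particular, a bounded-rank update of any magnitude changes $O(1)$ items with probability $0.99$.

**Theorem 1.5 (Dynamic data structure, informal version of Theorem B.1).** *The problem of Definition 1.3 can be solved with $O(nd)$ space and expected time $\mathrm{poly}(d,\log n)$ per update. The expected recourse is:*

- *$O(p_e\log(2+d))$ for* INSERT *and* DELETE, *where $p_e$ is the probability that $e$ is sampled while it is present;*
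- *$O(\|K-K'\|_*\log(2+d))$ for* UPDATE.

**Remark 1.6.** Every coupling satisfies $\mathbb E|S\triangle S'|\ge\sum_i|K_{ii}-K'_{ii}|$. This is at least $p_e$ for an insertion or deletion. It equals $\|K-K'\|_*$ when $K-K'$ is diagonal or positive semidefinite. In these cases our bounds are optimal up to the logarithm on every instance, even against algorithms with unlimited time. To our knowledge, the only earlier polynomial-time guarantee for deleting a sampled item from a general NDPP was the $O(k)$ recourse of resampling.

**Roadmap.** Section 2 reviews earlier work, and Section 3 collects notation and basic facts. Section 4 explains the ideas. Section 5 proves Theorem 1.4, and Section 6 discusses limitations. Theorem 1.5 is proved in Appendix B.

## 2 RELATED WORK

**Repeated sampling.** Tree-based samplers were developed by Gillenwater et al. (2019), Han et al. (2022) and Song et al. (2024). Dereziński (2019) reduces the ground set with a Poisson intermediate sample. Anari, Liu and Vuong (2022) reach $\widetilde O(k^\omega)$ time per approximate sample for symmetric kernels, where $\omega$ is the matrix multiplication exponent. These methods do not control the distance between successive samples. Appendix B uses the batched tree of Song et al. and the Poisson sampling idea. Dynamic sampling from graphical models was studied by Feng, Vishnoi and Yin (2019), whose method relies on local interactions.

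**Couplings of symmetric DPPs.** Conditioning a symmetric DPP on the presence or absence of one item gives two distributions that can be coupled to differ in at most one other item. This is the stochastic covering property. It follows from negative dependence (Feder and Mihail, 1992; Lyons, 2003; Borcea, Brändén and Liggett, 2009; Pemantle and Peres, 2014). Lyons and Thom (2016) use monotone couplings to bound distances between DPPs. Lyons (2014) and Møller and O'Reilly (2021) ask for explicit monotone couplings. Our couplings are not monotone, and they apply without negative dependence.

**Couplings of nonsymmetric DPPs.** Alimohammadi et al. (2021) bound pairwise influences in NDPPs and deduce polynomial mixing times. The closest work is Anari (2026), whose Theorem 29 gives the existence of a parity version of the covering coupling for skew-symmetric kernels. We know of no polynomial-time implementation of that coupling. The flip–repair walk and the use of signed insertion and deletion operators also come from that paper. We use a variant of the walk whose rates depend on the marginals, and prove the bound we need for it.

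## 3 PRELIMINARY

**Notations.** We identify $S\subseteq[n]$ with $x\in\{\pm1\}^n$, where $x_i=1$ means $i\in S$. We write $x^j$ for $x$ with coordinate $j$ negated, $D_x$ for $\operatorname{diag}(x)$, and $\operatorname{dist}$ for Hamming distance. Let $y_\pm=\max\{\pm y,0\}$ and
$$\ell(t,k)=\log(2+\min\{t,k\}).$$
A *contraction* is a real square matrix of operator norm at most one. For an $n\times n$ contraction $A$, define
$$\mu_A(x)=2^{-n}\det(I+D_xA).$$
When an index $e$ is distinguished, let $V(A)=\sum_{j\ne e}(1-A_{jj}^2)$.

As is usual for exact DPP sampling, we use exact real arithmetic and random real numbers. A singular value decomposition (SVD) is charged polynomial time.

The following facts are elementary, and their proofs are in Appendix A. The description of nonsymmetric kernels by contractions also appears in Poinas (2024).

**Fact 3.1 (Moments).** *Let $A$ be a contraction and $K=(I+A)/2$. Then $\mu_A$ is a probability distribution, equal to $\mathrm{DPP}(K)$. With $W=\operatorname{diag}(w)$,*
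$$\mathbb E\prod_{i\in Y}x_i=\det A_Y,\qquad \mathbb E\prod_{i\in S}w_i=\det(I+(W-I)K).$$
*In particular, the marginal on $Y$ is $\mu_{A_Y}$, $\operatorname{Var}(x_i)=1-A_{ii}^2$, and $\operatorname{Cov}(x_i,x_j)=-A_{ij}A_{ji}$ for $i\ne j$. If $L$ is nPSD, then $A=(L-I)(L+I)^{-1}$ is a contraction and $\mu_A$ is the NDPP of $L$.*

**Fact 3.2 (Pinning).** *Write a contraction as $A=\begin{pmatrix}A_0&u\\v^\top&a\end{pmatrix}$, with index $j$ last. Let $s=\pm1$ and $1+sa>0$. Given $x_j=s$, the other coordinates have law $\mu_{A^{j,s}}$, where*
$$A^{j,s}=A_0-\frac{s\,uv^\top}{1+sa}.$$
*This matrix is a contraction, and it is orthogonal if $A$ is.*

Repeated pinning samples $\mu_A$, or any of its coordinate conditionings, in polynomial time.

**Fact 3.3 (Balancing).** *Let $O$ be orthogonal with $|O_{ee}|<1$. One can compute an orthogonal $\bar O$ with $\bar O_{ee}=0$, $\bar O^{e,\pm1}=O^{e,\pm1}$, and $V(\bar O)\le V(O)+2$.*

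**Fact 3.4 (Dilation; Halmos, 1950).** *For a contraction $A$, the following matrix is orthogonal:*
$$\begin{pmatrix}A&(I-AA^\top)^{1/2}\\(I-A^\top A)^{1/2}&-A^\top\end{pmatrix}.$$

The next fact is the principle behind the local stopping rules of Lovász and Winkler (1995). Input measures need not have mass one. For such inputs, "expectation" means the integral against the input measure.

**Fact 3.5 (Stopping rule).** *Let $Q$ be a substochastic matrix on a finite set, where missing mass means stopping. Suppose nonnegative measures $\nu,g$ satisfy $g=\nu+gQ$. The chain started from $\nu$ visits each $x$ at most $g(x)$ times in expectation. It stops almost surely, and the mass that stops at $x$ is $g(x)(1-\sum_yQ(x,y))$.*

## 4 TECHNIQUE OVERVIEW

### 4.1 Techniques for Flipping One Item

The basic task is to turn a sample conditioned on $x_e=-1$ into one conditioned on $x_e=1$. Let $V$ be the total variance of the other coordinates.

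**Reveal the least influential coordinates first.** The covariances between $x_e$ and the other coordinates have total absolute value at most one. So some coordinate has covariance at most $1/V$ times its own variance. We reveal such coordinates until the total variance halves. Their effects on the posterior mean of $x_e$ add in squares. As a result, the two conditional laws of the revealed values are within total variation distance $O(V^{-1/2})$. Except with that probability, we keep the revealed values and recurse.

**Repair a failure with $\sqrt V$ changes.** Resampling after a failure would cost about $V$ changes, or $\sqrt V$ in expectation. We instead move the failed mass along an electrical flow for a local Markov chain. The failed mass has a density of $L^2$ norm $O(V^{-1/2})$. A Poincaré inequality shows that moving it costs $O(\sqrt V)$ times that norm. The two powers of $V$ cancel, so each of the $O(\log k)$ scales costs $O(1)$.

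**Follow the flow without computing it.** Transporting a measure by solving a Poisson equation goes back to Moser (1965). Here the equation has exponentially many unknowns, so we estimate its solution by random walks. We move at a rate equal to the positive part of an unbiased estimate, a device also used by Bierkens, Fearnhead and Roberts (2019). Estimation noise then adds equal flow in both directions. It slightly increases the recourse and leaves the output law exact.

### 4.2 Techniques for General Updates

A determinant identity writes the derivative of $\mathrm{DPP}(K)$ in any unit rank-one direction as the difference between two pinnings of a process with one extra item. An SVD therefore reduces a general update to flips of total weight $\|K-K'\|_*$. For low-rank kernels, each flip can be run on a random ground set of size $\mathrm{poly}(d)$.

## 5 DYNAMIC NDPP SAMPLING ALGORITHM

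Section 5.1 states the theorem and the procedures. Sections 5.2–5.6 analyze the procedures in turn, and Section 5.7 bounds the running time.

### 5.1 Main Theorem and Algorithm

**Theorem 5.1 (Formal version of Theorem 1.4).** *There is an absolute constant $C$, and there are procedures with expected running time $\mathrm{poly}(n)$, such that the following hold for all $t\in[1,\infty]$ simultaneously.*

- FLIP$(A,e,x)$. *Let $A$ be an $n\times n$ contraction with $|A_{ee}|<1$, and let $k=\operatorname{tr}(I+A)/2$. Given $x\sim\mu_A(\cdot\mid x_e=-1)$, it returns $x'\sim\mu_A(\cdot\mid x_e=1)$ with*
$$\mathbb E\min\{\operatorname{dist}(x,x'),t\}\le C\,\ell(t,k).$$
*The same holds with the two signs exchanged.*

- CONVERT$(K,K',x)$. *Let $K,K'$ be admissible $n\times n$ kernels with traces at most $k$. Given $x\sim\mathrm{DPP}(K)$, it returns $x'\sim\mathrm{DPP}(K')$ with*
$$\mathbb E\min\{\operatorname{dist}(x,x'),t\}\le C\,\|K-K'\|_*\,\ell(t,k).$$

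*Proof.* The procedures are given in Algorithms 1–3. Lemma 5.5 handles FLIP, Lemma 5.7 handles CONVERT, and Lemma 5.8 bounds the time. To exchange the signs, negate row $e$ of $A$. This negates $x_e$ and changes $k$ by at most one. □

Theorem 1.4 follows by taking $t=\infty$ for the mean and applying Markov's inequality for the tail.

In Algorithm 1, $O$ is an $m\times m$ orthogonal matrix and $c_j(x)=(1-x_jO_{jj})/2$. The functions $\alpha,\beta$ take values in $[0,1]$. Set
$$h=\beta-\alpha,\qquad T=\lceil4m\ln(3m)\rceil,\qquad N=36(T+m)^2.$$
To evaluate $\hat\varphi(x)$ or $\hat\chi(x)$, run $N$ fresh independent trajectories $y_0=x,y_1,\dots,y_T$ of STEP. Then $\hat\varphi(x)$ is the average of $\sum_{i<T}h(y_i)$, and $\hat\chi(x)$ is the average of $h(y_T)$.

**Algorithm 1** Step and Route

```
procedure STEP(O, x)
    draw j uniformly from [m]
    with probability 1 − c_j(x): return x
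    y ← x^j
    draw l with probability proportional to μ_O(y^l) c_l(y^l)
    return y^l

procedure ROUTE(O, α, β, x)
    loop: perform one of the following, each with probability 1/3
        (i)   with probability β(x)/(2T): return x
        (ii)  y ← STEP(O, x)
              with probability (φ̂(y) − φ̂(x))₊/(2T): x ← y
        (iii) draw y from μ_O
              with probability (χ̂(y) − χ̂(x))₊/(2T): x ← y
```

In Algorithm 2, $O$ is indexed by the coordinates that are not yet frozen. For the current $O$, let $M(y)$ be the $(e,e)$ entry of REVEAL$(O,e,y)$, and set
$$\alpha(y)=\mathbf 1[y_e=-1]\frac{2M(y)_-}{1+|M(y)|},\qquad \beta(y)=\mathbf 1[y_e=1]\frac{2M(y)_+}{1+|M(y)|}.\tag{1}$$

**Algorithm 2** Reveal and Flip

```
procedure REVEAL(O, e, x)
    R ← O
    while V(R) > V(O)/2
        among indices j ≠ e of R with |R_jj| < 1, take the first
            that minimizes |R_ej R_je| / (1 − R_jj²)
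        R ← R^{j, x_j}
    return R

procedure FLIP(A, e, x)
    O ← dilation of A                                   ▷ Fact 3.4
    extend x by drawing the new coordinates from μ_O given x
    loop
        O ← balanced version of O                       ▷ Fact 3.3
        if V(O) ≤ 8:
            redraw the unfrozen coordinates from μ_O(· | x_e = 1); exit loop
        with probability α(x):                          ▷ Eq. (1)
            unfrozen coordinates ← ROUTE(O, α, β, x); exit loop
        O ← REVEAL(O, e, x), and freeze the coordinates it pinned
    return the original n coordinates of x
```

For Algorithm 3, put $A=2K-I$, $A'=2K'-I$ and $A(s)=(1-s)A+sA'$. Take an SVD $K'-K=\sum_{i=1}^r\sigma_iu_iv_i^\top$. Let $(s_l,q_l)_{l\le r}$ be the nodes and weights of the Gauss quadrature rule on $[0,1]$. Its weights are positive and sum to one, it is exact up to degree $2r-1$, and it is computed by one eigendecomposition (Golub and Welsch, 1969). For $p=(i,l)$, define
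$$\theta_p=\sigma_iq_l,\qquad B_p=(I-u_iu_i^\top)A(s_l)(I-v_iv_i^\top),$$
$$A_p=\begin{pmatrix}B_p&-u_i\\v_i^\top&0\end{pmatrix},\qquad \nu_p^\pm=\mu_{B_p\pm u_iv_i^\top}.$$

**Algorithm 3** Convert

```
procedure CONVERT(K, K′, x)
    loop
        g ← μ_A′(x) + Σ_p θ_p ν_p⁻(x)
        with probability μ_A′(x)/g: return x
        draw p with probability proportional to θ_p ν_p⁻(x)
        x ← the first n coordinates of FLIP(A_p, n+1, (x, −1))
```

### 5.2 Spectral Gap of Step

**Lemma 5.2.** *Let $P$ be the transition matrix of* STEP *on the support of $\mu=\mu_O$. It is reversible with respect to $\mu$, is positive semidefinite, and has spectral gap at least $1/(4m)$. In stationarity, it moves with probability at most $\frac1{2m}\sum_j(1-O_{jj}^2)$.*

*Proof.* Put $\kappa(x,x^j)=\mu(x)c_j(x)$ and $\kappa(y)=\sum_x\kappa(x,y)$. A transition from $x$ to $x'$ through $y$ has stationary mass $\kappa(x,y)\kappa(x',y)/(m\kappa(y))$. So $\mu(x)P(x,x')$ is a nonnegative diagonal matrix plus a sum of symmetric positive semidefinite matrices. This proves the first two claims. The last follows from $\mathbb E c_j=(1-O_{jj}^2)/2$.

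For a function $f$, let $\bar f(y)=\sum_x\kappa(x,y)f(x)/\kappa(y)$, or zero if $\kappa(y)=0$. Then
$$m\langle f,(I-P)f\rangle_\mu=\mathcal E:=\sum_{x,j}\mu(x)c_j(x)\big(f(x)-\bar f(x^j)\big)^2 .$$
It remains to prove $\mathbb E f^2\le4\mathcal E$ when $\mathbb E f=0$. Negating a row of $O$ only relabels the values of one coordinate. We may therefore assume $p_j:=(1+O_{jj})/2\le1/2$ for all $j$.

*Operators.* We use the standard formalism of free fermions (see Bravyi, 2005). Consider the real space with orthonormal basis indexed by the subsets of $[m]$. Let $a_j$ send the basis vector $S$ to $(-1)^{|S\cap[j-1]|}(S\setminus j)$ if $j\in S$, and to zero otherwise. Then
$$a_ia_j+a_ja_i=0,\qquad a_ia_j^*+a_j^*a_i=\delta_{ij}.\tag{2}$$
Put $K=(I+O)/2$, $H=(I-O)/2$, and
$$b_i=\sum_j(H_{ij}a_j-K_{ij}a_j^*).$$
Orthogonality gives $HH^\top+KK^\top=I$ and $HK^\top+KH^\top=0$, and the same identities for $H^\top,K^\top$. Hence the $b_i$ also satisfy (2), and
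$$a_j=\sum_i(H_{ij}b_i-K_{ij}b_i^*),\qquad \sum_iK_{ij}^2=p_j.\tag{3}$$

The operators $b_i^*b_i$ are commuting projections. The maps $b_i+b_i^*$ carry their $2^m$ joint eigenspaces isometrically to one another, so each has dimension one. Thus $\mathcal N=\sum_ib_i^*b_i$ has nonnegative integer eigenvalues. Its kernel is spanned by a unit vector $\psi$ with $b_i\psi=0$ for all $i$. Claim A.1 shows that $\psi(x)^2=\mu(x)$.

*The inequality.* Regard $f$ and $\bar f$ as diagonal operators. Let $g=f\psi$, so $g\perp\psi$ and $\|g\|^2=\mathbb E f^2$. Define
$$r_j^-=a_jg-\bar fa_j\psi,\qquad r_j^+=a_j^*g-\bar fa_j^*\psi .$$
Splitting the sum in $\mathcal E$ according to $x_j$, and using $b_i\psi=0$, gives
$$\mathcal E=\sum_j\big((1-p_j)\|r_j^-\|^2+p_j\|r_j^+\|^2\big),\qquad b_ig=\sum_j(H_{ij}r_j^--K_{ij}r_j^+).$$

Let $\xi_i=b_i\mathcal N^{-1}g$. Since $(\mathcal N+1)b_i=b_i\mathcal N$,
$$\sum_i\langle\xi_i,(\mathcal N+1)\xi_i\rangle=\sum_i\langle\xi_i,b_ig\rangle=\|g\|^2.\tag{4}$$
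Put $\zeta_j=\sum_iH_{ij}\xi_i$ and $\eta_j=\sum_iK_{ij}\xi_i$. The vector $r_j^+$ is supported on sets containing $j$. The restriction of $\eta_j$ to these sets has norm $\|a_j\eta_j\|$. So (4) yields
$$\|g\|^2\le\sum_j\|\zeta_j\|\,\|r_j^-\|+\sum_j\|a_j\eta_j\|\,\|r_j^+\|.\tag{5}$$

As $\|H\|\le1$, Eq. (4) gives $\sum_j\|\zeta_j\|^2\le\|g\|^2$. For the second sum, let $\tilde b_j=\sum_iH_{ij}b_i$, so that $\sum_j\tilde b_j^*\tilde b_j\preceq\mathcal N$. By (2) and (3), the operator $a_j-\tilde b_j$ has norm at most $\sqrt{p_j}$. Cauchy–Schwarz gives $\|\tilde b_j\eta_j\|^2\le p_j\sum_i\|\tilde b_j\xi_i\|^2$. Indices with $p_j=0$ have $\eta_j=0$ and can be omitted. Therefore
$$\sum_j\frac{\|a_j\eta_j\|^2}{p_j}\le2\sum_i\langle\xi_i,\mathcal N\xi_i\rangle+2\sum_j\|\eta_j\|^2\le2\|g\|^2,$$
where the last step uses $\|K\|\le1$ and (4).

Applying Cauchy–Schwarz to (5), and then using $1-p_j\ge1/2$, we obtain
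$$\|g\|\le\Big(\sum_j\|r_j^-\|^2\Big)^{1/2}+\Big(2\sum_jp_j\|r_j^+\|^2\Big)^{1/2}\le2\sqrt{\mathcal E}.\qquad\square$$

### 5.3 Correctness and Recourse of Route

**Lemma 5.3.** *Let $\mu=\mu_O$, and let $\alpha,\beta$ take values in $[0,1]$ with $\mathbb E_\mu\alpha=\mathbb E_\mu\beta$.* ROUTE *maps the input measure $\alpha\mu$ to $\beta\mu$. Against this input measure, the expected number of iterations is at most $6T$. The expected distance between input and output is at most*
$$2\sqrt{V(O)+1}\;\|\beta-\alpha\|_{L^2(\mu)}+1 .$$

*Proof.* Since $|h|\le1$, we have $|\hat\varphi|\le T$ and $|\hat\chi|\le1$. So all probabilities in the procedure are valid. The two estimators have means
$$\varphi=\sum_{i<T}P^ih,\qquad \chi=P^Th,$$
and standard deviations at most $T/\sqrt N$ and $1/\sqrt N$. Note that $(I-P)\varphi+\chi=h$ and $\mathbb E_\mu\chi=0$.

*Correctness.* Let $Q$ describe one iteration. For $x\ne y$, define
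$$J(x,y):=6T\mu(x)Q(x,y)=\mu(x)P(x,y)\,\mathbb E(\hat\varphi(y)-\hat\varphi(x))_++\mu(x)\mu(y)\,\mathbb E(\hat\chi(y)-\hat\chi(x))_+ .$$
Reversibility and the identity $z_+-(-z)_+=z$ give
$$J(x,y)-J(y,x)=\mu(y)P(y,x)(\varphi(y)-\varphi(x))+\mu(y)\mu(x)(\chi(y)-\chi(x)).$$
Summing over $x$ shows that the net flow into $y$ is $\mu(y)h(y)$. The stopping probability at $y$ is $\beta(y)/(6T)$. Hence
$$6T\mu Q=6T\mu+h\mu-\beta\mu=6T\mu-\alpha\mu .$$
Fact 3.5 with $g=6T\mu$ gives the output measure $\beta\mu$. It also bounds the expected number of visits to $x$ by $6T\mu(x)$.

*Recourse.* A move of type (ii) changes at most two coordinates. Let $(x,y)$ be a stationary transition of $P$. By the bound on visits and by symmetry, these moves contribute at most
$$2\,\mathbb E(\hat\varphi(y)-\hat\varphi(x))_+=\mathbb E|\hat\varphi(y)-\hat\varphi(x)|\le\mathbb E|\varphi(y)-\varphi(x)|+\frac{2T}{\sqrt N}.$$
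On mean-zero functions, the eigenvalues $\lambda$ of $P$ lie in $[0,1-1/(4m)]$, so $(1-\lambda^T)^2/(1-\lambda)\le4m$. Thus
$$\mathbb E(\varphi(y)-\varphi(x))^2=2\langle\varphi,(I-P)\varphi\rangle_\mu\le8m\|h\|_{L^2(\mu)}^2 .$$
Lemma 5.2 also gives $\Pr[x\ne y]\le(V(O)+1)/(2m)$. By Cauchy–Schwarz,
$$\mathbb E|\varphi(y)-\varphi(x)|\le2\sqrt{V(O)+1}\,\|h\|_{L^2(\mu)}.$$

A move of type (iii) changes at most $m$ coordinates. These moves contribute at most $m\,\mathbb E_\mu|\hat\chi|\le me^{-T/(4m)}+m/\sqrt N$. By the choice of $T$ and $N$, the three error terms sum to at most one. □

### 5.4 Posterior Variance of Reveal

**Lemma 5.4.** *Let $O$ be orthogonal with $O_{ee}=0$ and $V=V(O)>0$, and let $x\sim\mu_O$. Let $\mathcal F$ be generated by the indices and values that* REVEAL *pins. Then $M=\mathbb E[x_e\mid\mathcal F]$, $\mathbb EM=0$, and $\mathbb EM^2\le4/V$.*

*Proof.* Each index is chosen as a function of the values already seen. By Fact 3.2, the current matrix $R$ describes the conditional law of the remaining coordinates. So $R_{ee}$ is the martingale of conditional means of $x_e$, and it starts at zero.

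Put $\sigma_j^2=1-R_{jj}^2$. Row $e$ and column $e$ of $R$ are unit vectors, so $\sum_j|R_{ej}R_{je}|\le1$. The chosen index therefore satisfies
$$\frac{|R_{ej}R_{je}|}{\sigma_j^2}\le\frac1{V(R)}\le\frac2V .$$
Since $x_j$ takes two values, the martingale increment is $-R_{ej}R_{je}(x_j-R_{jj})/\sigma_j^2$. Its conditional second moment is at most $4\sigma_j^2/V^2$.

In the same step, $V(R)$ decreases in expectation by at least $\sigma_j^2$. Indeed, the term for $j$ disappears, and no other conditional variance increases in expectation. So the expected sum of $\sigma_j^2$ over all steps is at most $V$. Orthogonality of martingale increments gives $\mathbb EM^2\le(4/V^2)V$. □

### 5.5 Correctness and Recourse of Flip

**Lemma 5.5.** FLIP *has the output law and recourse stated in Theorem 5.1.*

*Proof.* After the extension, $x\sim\mu_O(\cdot\mid x_e=-1)$. By Fact 3.1, it suffices to produce a sample from $\mu_O(\cdot\mid x_e=1)$. Balancing changes neither of these laws.

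Call one iteration of the loop a *stage*, and let $V$ be the value of $V(O)$ after balancing. At the first stage,
$$V\le2\sum_j(1-A_{jj}^2)+2\le8k+2.$$
If a stage with $V>8$ has a successor, the successor's value is at most $V/2+2\le3V/4$. In particular, the number of stages is bounded.

*Correctness.* We use induction on the number of unfrozen coordinates. The case $V\le8$ is immediate. Otherwise let $\mu=\mu_O$. The input law is $2\cdot\mathbf 1[x_e=-1]\mu$, and the target is $2\cdot\mathbf 1[x_e=1]\mu$. Since $\Pr[x_e=\pm1\mid\mathcal F]=(1\pm M)/2$, Eq. (1) gives
$$\mathbb E[\alpha\mid\mathcal F]=M_-,\qquad \mathbb E[\beta\mid\mathcal F]=M_+ .$$
These have equal expectations because $\mathbb EM=0$. The measure passed to ROUTE is $2\alpha\mu$, and Lemma 5.3 turns it into $2\beta\mu$.

Fix an atom $F$ of $\mathcal F$. The function $\alpha$ is constant on $F\cap\{x_e=-1\}$. So the input that continues on $F$ is proportional to $\mu(\cdot\mid F,x_e=-1)$, and its mass is
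$$\mu(F)(1-M-2M_-)=\mu(F)(1-|M|).$$
Likewise, the part of the target on $F$ that ROUTE has not supplied is proportional to $\mu(\cdot\mid F,x_e=1)$. Its mass is $\mu(F)(1+M-2M_+)$, which is the same number. If this mass is positive, then $|M|<1$, so the next stage is well defined. By induction, it maps the first conditional law to the second.

*Recourse.* Coordinates change only in the last stage. Condition on reaching a given stage with given frozen values.

Suppose $V\le8$. Two independent draws from $\mu$ differ at $j$ with probability $(1-O_{jj}^2)/2$, and they have opposite values at $e$ with probability $1/2$. So the input and the redrawn sample differ at $j$ with probability at most $1-O_{jj}^2$. Their expected distance is at most $V+1\le9$.

Suppose $V>8$. By Lemma 5.4, ROUTE is called with probability $\mathbb E|M|\le2/\sqrt V$. Also $|\beta-\alpha|\le2|M|$, so $\|\beta-\alpha\|_{L^2(\mu)}\le4/\sqrt V$. By Lemma 5.3, the expected number of changes in this stage is at most
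$$2\Big(2\sqrt{V+1}\cdot\frac4{\sqrt V}+1\Big)<19 .$$
The stage thus contributes at most $\min\{19,\,2t/\sqrt V\}$ to $\mathbb E\min\{\operatorname{dist}(x,x'),t\}$.

We sum these bounds along an execution. Stages with $V>t^2$ contribute at most $2/(1-\sqrt{3/4})<15$ in total. There are $O(\ell(t,k))$ stages with $8<V\le\min\{t^2,8k+2\}$, and each contributes at most 19. □

### 5.6 Correctness and Recourse of Convert

**Lemma 5.6 (Decomposition into flips).** *Each $A_p$ is a contraction with $\operatorname{tr}(I+A_p)/2\le k+2$. Pinning its last coordinate to $\pm1$ gives $\nu_p^\pm$. Moreover,*
$$\mu_{A'}-\mu_A=\sum_p\theta_p(\nu_p^+-\nu_p^-),\qquad \sum_p\theta_p=\|K-K'\|_* .$$

*Proof.* Let $u,v$ be unit vectors, $s\in[0,1]$, and $B=(I-uu^\top)A(s)(I-vv^\top)$. The matrix $A(s)$ is a contraction, and $u^\top B=0$. So for any vector $y$ and scalar $z$,
$$\|By-zu\|^2+(v^\top y)^2\le\|(I-vv^\top)y\|^2+z^2+(v^\top y)^2=\|y\|^2+z^2 .$$
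Hence $A_p$ is a contraction. Expanding $B$ gives $\operatorname{tr}B\le\operatorname{tr}A(s)+3$, which proves the trace bound. Fact 3.2 identifies the pinnings.

For any square matrix $E$,
$$\det\big(I+D_x(E+zuv^\top)\big)=\det(I+D_xE)-z\det\begin{pmatrix}I+D_xE&D_xu\\v^\top&0\end{pmatrix}.$$
By row and column operations, the last determinant is unchanged when a matrix of the form $uy_1^\top+y_2v^\top$ is added to $E$. The difference $B-A(s)$ has this form. So the derivative of $E\mapsto\mu_E(x)$ in direction $uv^\top$ is the same at $A(s)$ and at $B$. Because the dependence on $z$ is affine, this derivative equals
$$\tfrac12\big(\mu_{B+uv^\top}(x)-\mu_{B-uv^\top}(x)\big).$$

Since $A'-A=2\sum_i\sigma_iu_iv_i^\top$, we get
$$\frac{d}{ds}\mu_{A(s)}\Big|_{s=s_l}=\sum_i\sigma_i\big(\nu_{(i,l)}^+-\nu_{(i,l)}^-\big).$$
The function $s\mapsto\mu_{A(s)}(x)$ is a polynomial of degree at most $r$. The quadrature rule therefore integrates its derivative exactly. □

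**Lemma 5.7.** CONVERT *has the output law and recourse stated in Theorem 5.1. The expected number of calls to* FLIP *with index $p$ and input $x$ is at most $\theta_p\nu_p^-(x)$.*

*Proof.* By Lemma 5.6,
$$g:=\mu_{A'}+\sum_p\theta_p\nu_p^-=\mu_A+\sum_p\theta_p\nu_p^+ .$$
Let $Q$ describe one iteration on the support of $g$. Since FLIP maps $\nu_p^-$ to $\nu_p^+$, we have $gQ=\sum_p\theta_p\nu_p^+$. Thus $g=\mu_A+gQ$. Fact 3.5 shows that the output law is $\mu_{A'}$, and that $x$ is visited at most $g(x)$ times in expectation. This gives the bound on calls.

The function $\min\{\operatorname{dist},t\}$ satisfies the triangle inequality. By Lemma 5.5, its expectation is at most $\sum_p\theta_p\cdot O(\ell(t,k+2))=O(\|K-K'\|_*\,\ell(t,k))$. □

### 5.7 Running Time of Flip and Convert

**Lemma 5.8.** *On inputs distributed as in Theorem 5.1, both procedures take expected time $\mathrm{poly}(n)$.*

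*Proof.* Inside FLIP, all matrices have size $m\le2n$. REVEAL performs at most $m$ rank-one updates, so $\alpha$ and $\beta$ can be evaluated in polynomial time. STEP computes at most $m$ determinants. One iteration of ROUTE makes $O(NT)$ such calls and draws at most one exact sample. Each stage runs at most $12T$ iterations of ROUTE in expectation, and there are $O(\log(2+n))$ stages.

By Lemma 5.7, the expected time that CONVERT spends in FLIP is at most $\sum_p\theta_p\cdot\mathrm{poly}(n)$. It runs at most $1+\sum_p\theta_p$ iterations in expectation, and each evaluates at most $n^2+1$ determinants. Finally, $\sum_p\theta_p\le n$. □

## 6 DISCUSSION

An exact NDPP sample can follow an arbitrary change of its kernel in polynomial time, with recourse governed by the nuclear norm of the change. The flip procedure needs only a bound on total influence, a Poincaré inequality, and computable conditional marginals. It may therefore be useful for other distributions without negative dependence.

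Several limitations remain. The tail bound is dimension-free, but we have not removed the logarithm from the mean. The polynomial in the running time has high degree, and we do not analyze finite precision. Updates must not depend on earlier samples, and successive samples are correlated by design. Finally, the proof does not cover NDPPs conditioned to have a fixed size.

# Appendix

**Roadmap.** Appendix A proves the facts of Section 3 and two auxiliary claims. Appendix B gives the low-rank data structure.

## A BASIC TOOLS

*Proof of Fact 3.1.* The real eigenvalues of $D_xA$ are at least $-1$, and the others come in conjugate pairs. So $\mu_A\ge0$. Row $i$ of $(I+D_xA)/2$ is row $i$ of $K$ if $x_i=1$, and row $i$ of $I-K$ otherwise. Summing over $x$ by multilinearity gives total mass one, $\Pr[Y\subseteq S]=\det K_Y$, and both displayed identities.

If $L$ is nPSD, then $I+L$ is invertible and $\|(L-I)y\|\le\|(L+I)y\|$ for all $y$. So $A$ is a contraction. The matrix $(I+D_xA)(I+L)=(I+D_x)L+(I-D_x)$ has determinant $2^n\det L_S$. □

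*Proof of Fact 3.2.* The formula comes from taking the Schur complement of the entry $1+sa$ in $I+D_xA$. Given a vector $y$, let $z=-s\,v^\top y/(1+sa)$. Then $A(y,z)=(A^{j,s}y,-sz)$. So $\|A^{j,s}y\|\le\|y\|$, with equality if $A$ is orthogonal. □

*Proof of Fact 3.3.* Write $O$ in the block form of Fact 3.2, with $e$ last. Let $\hat u=u/\sqrt{1-a^2}$ and $\hat v=v/\sqrt{1-a^2}$, which are unit vectors. Set
$$\bar O=\begin{pmatrix}A_0+a\hat u\hat v^\top&\hat u\\\hat v^\top&0\end{pmatrix}.$$
Orthogonality of $O$ implies that $A_0\hat v=-a\hat u$, and that $A_0$ maps $\hat v^\perp$ isometrically onto $\hat u^\perp$. Hence $\bar O$ is orthogonal. Substitution in Fact 3.2 shows that the pinnings agree. Finally, $|V(\bar O)-V(O)|\le2\sum_j|\hat u_j\hat v_j|\le2$. □

Fact 3.4 follows by taking an SVD of $A$.

*Proof of Fact 3.5.* Iterating $g=\nu+gQ$ gives $\sum_{i\ge0}\nu Q^i\le g$. This bounds the visits and implies almost sure stopping. The stopped measure is therefore at most $g(x)(1-\sum_yQ(x,y))$ at each $x$. Both measures have the same total mass as $\nu$, so they are equal. □

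**Claim A.1.** *In the proof of Lemma 5.2, $\psi(x)^2=\mu_O(x)$.*

*Proof.* Let $\gamma_j=a_j^*+a_j$ and $\gamma_j'=a_j^*-a_j$. By the definition of $b_i$,
$$\gamma'_j=b_j^*-b_j,\qquad \gamma_j=-\sum_iO_{ij}(b_i^*+b_i).$$
Multiplication by $x_j$ is the operator $\gamma_j'\gamma_j$, and it commutes with $\gamma_i$ for $i\ne j$. For $Y=\{j_1,\dots,j_r\}$, it follows that
$$\Big\langle\psi,\prod_{j\in Y}x_j\,\psi\Big\rangle=\langle\psi,\gamma'_{j_1}\cdots\gamma'_{j_r}\gamma_{j_r}\cdots\gamma_{j_1}\psi\rangle=(-1)^r\langle b^*_{j_r}\cdots b^*_{j_1}\psi,\ \gamma_{j_r}\cdots\gamma_{j_1}\psi\rangle .$$
The first vector on the right has $\mathcal N$-eigenvalue $r$. When we expand the second vector, only terms with $r$ factors of type $b^*$ contribute. By anticommutation, the expression equals $\det O_Y$. So $\psi^2$ and $\mu_O$ have the same moments on $\{\pm1\}^m$. □

**Claim A.2 (Reweighting).** *Let $K$ be admissible, let $w\ge0$, and suppose $\det(I+(W-I)K)>0$. Reweighting $\mathrm{DPP}(K)$ by $\prod_{i\in S}w_i$ gives the DPP with admissible kernel*
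$$K_w=W^{1/2}K(I+(W-I)K)^{-1}W^{1/2}.$$

*Proof.* By continuity, assume $w>0$. The reweighted generating function at a diagonal matrix $W'$ is
$$\frac{\det(I+(W'W-I)K)}{\det(I+(W-I)K)}=\det(I+(W'-I)K_w).$$
A matrix $K$ is admissible exactly when $\langle Ky,(I-K)y\rangle\ge0$ for all $y$. Given $z$, put $y=(I+(W-I)K)^{-1}W^{1/2}z$. Then $K_wz=W^{1/2}Ky$ and $(I-K_w)z=W^{-1/2}(I-K)y$. So $K_w$ is admissible. □

## B DYNAMIC NDPP SAMPLING DATA STRUCTURE

**Theorem B.1 (Formal version of Theorem 1.5).** *There is a data structure for Definition 1.3 that stores $O(nd)$ numbers between operations.* INIT *takes $O(nd^{\omega-1})+\mathrm{poly}(d,\log n)$ time. Every other operation takes expected time $\mathrm{poly}(d,\log n)$ and satisfies*
$$\mathbb E\min\{|S\triangle S'|,t\}=O(\theta\,\ell(t,d))\qquad\text{for all }t\in[1,\infty].$$
*Here $\theta=p_e$ for* INSERT *and* DELETE, *and $\theta=\|K-K'\|_*$ for* UPDATE.

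We store $Z$ in the tree of Song et al. (2024). Each leaf holds $d$ rows, and each node holds the sum of $z_iz_i^\top$ over the rows below it. The tree takes $O(nd)$ space and $O(nd^{\omega-1})$ time to build.

Call an operation *fast* if it takes expected time $\mathrm{poly}(d,\log n)$. Changing a row is fast. So is computing a prefix sum $\Sigma_j=\sum_{i\le j}z_iz_i^\top$. We represent kernels as $K=ZGZ^\top$. For the current NDPP, $G=(I+X\Sigma_n)^{-1}X$. Samples from such kernels have at most $d$ items.

**Lemma B.2.** *For an admissible $K=ZGZ^\top$, evaluating the probability of a set of size at most $d$ and drawing an exact sample are both fast.*

*Proof.* For $Y\subseteq[j]$, Fact 3.1 shows that $\Pr[S\cap[j]=Y]$ is the coefficient of $\prod_{i\in Y}w_i$ in $\det(I-G\Sigma_j+GZ_{Y,:}^\top W_YZ_{Y,:})$. Hence
$$\Pr[S\cap[j]=Y]=\det\begin{pmatrix}I-G\Sigma_j&GZ_{Y,:}^\top\\-Z_{Y,:}&0\end{pmatrix}.$$
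Taking $j=n$ proves the first claim. Given $S\cap[j]=Y$, the probability that no further item occurs up to $j'$ is a ratio of two such determinants. Binary search against a uniform random number therefore finds the next item, or shows that none remains. At most $d+1$ searches are needed. □

**Lemma B.3.** *Let $K=ZGZ^\top$ be admissible with $0<K_{ee}<1$. There is a fast procedure with the guarantees of* FLIP, *in either direction, with $k$ replaced by $d$.*

*Proof.* Let $\mu^\pm$ be the laws of $S\setminus\{e\}$ given $x_e=\pm1$, with kernels $K^\pm$. We go from $\mu^-$ to $\mu^+$; the other direction is the same.

Let $\Pi$ be the orthogonal projection onto the column space of $Z$ with row $e$ removed. Put $\tau_i=\Pi_{ii}$, so that $\sum_i\tau_i\le d$. Items with $\tau_i=0$ are empty slots, and we ignore them. By Fact 3.2, $K^\pm=\Pi K^\pm\Pi$ and $\|K^\pm\|\le1$. Together with Hadamard's inequality, this gives
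$$\det K^\pm_Y\le\det\Pi_Y\le\prod_{i\in Y}\tau_i .\tag{6}$$

*A random ground set.* Let $\lambda=d^3$. Given $S$, draw $N_i=\mathbf 1[i\in S]+\mathrm{Poisson}(\lambda\tau_i)$ independently for $i\ne e$. To do this fast, draw the total Poisson count, and assign each unit to $i$ with probability proportional to $\tau_i$. The prefix sums of the $\tau_i$ are available from the $\Sigma_j$. Put $w_i=N_i/(\lambda\tau_i)$ and $w_e=1$.

Let $\pi$ be the law of the Poisson variables alone. Then $\Pr[N\mid S]=\pi(N)\prod_{i\in S}w_i$. Under $\mu^\pm$, the vector $N$ therefore has density
$$F^\pm(N)=\mathbb E_{\mu^\pm}\prod_{i\in S}w_i$$
with respect to $\pi$. The law of $S$ given $N$ is the reweighting of $\mu^\pm$ by $w$.

Under $\pi$, we have $\mathbb Ew_i=1$ and $\mathbb Ew_i^2=1+1/(\lambda\tau_i)$. For independent $S_1,S_2\sim\mu^\pm$, Eq. (6) gives
$$\mathbb E_\pi(F^\pm)^2=\mathbb E\prod_{i\in S_1\cap S_2}\Big(1+\frac1{\lambda\tau_i}\Big)=\sum_Y\frac{(\det K^\pm_Y)^2}{\prod_{i\in Y}\lambda\tau_i}\le\sum_Y\frac{\det K^\pm_Y}{\lambda^{|Y|}}\le\Big(1+\frac1\lambda\Big)^d .$$
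The last step holds because the final sum equals $\mathbb E(1+1/\lambda)^{|S_1|}$. Consequently,
$$\delta:=\tfrac12\mathbb E_\pi|F^+-F^-|\le\sqrt{e^{d/\lambda}-1}\le\frac{\sqrt2}{d}.$$

*The procedure.* Given $S\sim\mu^-$, draw $N$.

1. With probability $\min\{1,F^+(N)/F^-(N)\}$, run FLIP for the kernel $K_w$ of Claim A.2 on the ground set $R=\{i:N_i>0\}\cup\{e\}$.
2. Otherwise, repeatedly draw $S'\sim\mu^+$ and its vector $N'$, accepting with probability $(1-F^-(N')/F^+(N'))_+$. Return the first accepted $S'$, together with $e$.

In the first case both $F^\pm(N)$ are positive, so FLIP applies. This case produces the measure $\sum_N\pi(N)\min\{F^-,F^+\}\,\mu^+(\cdot\mid N)$. The second case produces $\sum_N\pi(N)(F^+-F^-)_+\,\mu^+(\cdot\mid N)$. Their sum is $\mu^+$.

*Recourse.* Since $\operatorname{tr}K_w\le d$, the first case contributes $O(\ell(t,d))$. The second has probability $\delta$ and changes at most $2d$ items, so it contributes less than 3.

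*Time.* The matrix $\Delta=Z^\top WZ-\Sigma_n$ is computed from the rows in $R$. The values $F^\pm$ are $d\times d$ determinants involving $\Delta$, and
$$K_w=W^{1/2}ZG(I+\Delta G)^{-1}Z^\top W^{1/2}.$$
The size of $R$ is at most $d+1$ plus a Poisson variable of mean at most $d^4$. So the first case is fast. Each trial in the second case succeeds with probability $\delta$, so the overall expected number of trials is at most one. Each trial is fast by Lemma B.2. □

*Proof of Theorem B.1.* INIT builds the tree and applies Lemma B.2.

The NDPP without item $e$ is the NDPP with $e$, conditioned on $e\notin S$. Also $p_e<1$, because the empty set has positive probability. For DELETE$(e)$, we apply Lemma B.3 if $e\in S$, and then clear the row. For INSERT$(e,z)$, we write the row, compute $p_e=K_{ee}$, and apply Lemma B.3 with probability $p_e$. In both cases the new law is exact, and a flip occurs with probability $p_e$.

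For UPDATE$(X')$, we run CONVERT in the low-rank representation. The SVD of $K'-K=Z(G'-G)Z^\top$ is obtained from that of $\Sigma_n^{1/2}(G'-G)\Sigma_n^{1/2}$. Its singular vectors lie in the column space of $Z$, and we store their $d$ coefficients. The row and column spaces of $I+B_p$ lie in the same space. So each $\nu_p^\pm$ has a kernel of the form $Z\widetilde GZ^\top$, and Lemma B.2 evaluates its probabilities.

Similarly, $(I+A_p)/2$ has this form with $Z$ replaced by $\begin{pmatrix}Z&0\\0&1\end{pmatrix}$. Lemma B.3, in dimension $d+1$, therefore implements each call to FLIP. There are at most $d^2$ indices $p$, and $\sum_p\theta_p\le d$. The proof of Lemma 5.7 now gives exactness, the recourse bound, and the expected running time. □
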